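# The Limiting Multipliers of Sampling-based Progressive Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Progressive Hedging algorithm runs on a growing sample, each new scenario starts with a zero multiplier. Two copies of one outcome, drawn at different times, therefore carry different prices. This paper asks whether the difference disappears. For convex Lipschitz costs on a polytope, any distribution, and any sample sizes with $N_k\to\infty$ and $N_{k+1}/N_k\to1$, we first show that the decisions are asymptotically optimal. For nondegenerate problems with smooth plus piecewise linear costs, we then identify the limit of the multipliers. It is a sweeping process evaluated at the logarithmic age of the scenario, and it does not depend on the sampling schedule. The multipliers approach a function of the outcome if and only if one explicit vector vanishes. For two-stage linear programs with finitely many outcomes and almost every first-stage cost, this happens only when perfect information has no value. In the remaining cases, every individual multiplier moves to an exposed face of its admissible set, and no selection from these faces is dual feasible.

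## 1. Introduction

### 1.1. Problem setup

Consider the stochastic programming (SP) problem
$$\min_{x\in X\subseteq\mathbb R^n} f(x)=\mathbb E[h(x,\tilde\omega)], \tag{1}$$
where $X$ is a polytope and $h(\cdot,\omega)$ is convex. Let $\omega^1,\omega^2,\dots$ be independent copies of $\tilde\omega$. The Progressive Hedging (PH) algorithm [11] gives each sampled scenario its own copy of $x$, together with a multiplier that prices the requirement that all copies agree.

Zhang, Zhang and Sen [16] proposed enlarging the sample while PH is running, with each new scenario starting from a zero multiplier. They point out in their Section 1.6 that scenarios with the same outcome may then have very different multipliers, which obstructs a fixed-point analysis. We take this observation as our subject.

> *Does the disagreement between identical scenarios die out? If it does not, what do the multipliers converge to?*

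We answer both questions for the sampling scheme of [16] combined with the classic multiplier step.

### 1.2. Classic progressive hedging algorithm

On a fixed finite sample, PH is a proximal point method, and its iterates converge to a primal-dual solution [11]. Identical scenarios started from zero have identical multipliers throughout. The limit is therefore a function of the outcome. It is interpreted as the price of information, and the multipliers are also used to compute lower bounds [8].

With a growing sample, the decisions still converge, but the rest of this picture changes.

- The multiplier of scenario $s$ at iteration $k$ is, in mean square over $s$, asymptotic to $\varphi(\log(N_k/s),\omega^s)$ for a deterministic profile $\varphi$ (Theorem 3). Arrival order is forgotten if and only if a certain *entry price* has mean zero (Theorem 6).
- The accumulated decision error, projected on a fixed subspace, is asymptotic to a *drift* vector times $\rho^{-1}\log N_k$ (Theorem 4). A nonzero drift rules out linear convergence.
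- If the drift is unique and nonzero, each individual multiplier approaches the face of its admissible set that the drift exposes. The resulting prices violate the zero-mean constraint, although the multipliers sum to zero at every iteration (Theorem 5).

Theorem 7 shows that a unique nonzero drift is the generic case for linear programs with finitely many outcomes in which information has value.

### 1.3. Adaptive sampling

Randomized PH [1] samples from a fixed finite list of scenarios, with one multiplier for each, so our question does not arise there. The closest work is [16]. Its Section 1.4 leaves open whether a sampled PH algorithm with the classic multiplier step converges when there are infinitely many outcomes. The authors instead use conjugate subgradient directions and a line search, and state a contraction property for the resulting multipliers. Theorem 1 answers their question affirmatively under Assumptions 1 and 2 below. We make no claim about their conjugate subgradient variant.

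PH with a growing sample is also related to time-varying operator iterations [13] and to ADMM on open networks [5]. The analysis in [5] allows unbounded growth. Under a paracontraction hypothesis, it bounds the normalized distance to the moving *set* of fixed points. Such a bound cannot answer our question. In the sampled problem, two copies of an outcome have separate multipliers, so the fixed-point set can contain points at which they disagree. We must determine how the iterates move along that set. We know of no earlier result that does so.

### 1.4. Sweeping processes and Skorokhod maps

The limiting motion is Moreau's sweeping process [10], equivalently a Skorokhod problem with normal reflection. We borrow two tools from that literature.

- The Lyapunov function in Lemma 1 adapts the constructions used for polyhedral Skorokhod maps by Dupuis and Ishii [7] and by Krejčí and Vladimirov [9]. The perceptron cycling theorem [3] is a relative.
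- Bounding the total reflection by means of an interior ball is classical. It appears in Tanaka [15] and as the safe-load condition of plasticity [14].

### 1.5. Convergence analysis in logarithmic time

New scenarios perturb iteration $k$ in proportion to $1-N_{k-1}/N_k$. These fractions tend to zero but are never summable, so the usual theory of inexact proximal point methods does not apply. We use $\log N_k$ as the clock. On this clock a new multiplier becomes admissible instantly, and afterwards all multipliers are pushed by one common vector. We identify the motion with an energy that is invariant under common shifts. This avoids any need for a convergence rate of the decisions.

## 2. Sampling-based Progressive Hedging Algorithm

The algorithm has three components.

- **Sequential scenario sampling.** Iteration $k$ uses $\omega^1,\dots,\omega^{N_k}$, where $0=N_0<N_1\le N_2\le\cdots$. The sizes may depend on the data in any way. We put $\lambda_k^s=0$ for $s>N_k$.

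- **Update the primal variables.** For $s\le N_k$,
$$x_k^s=\operatorname*{argmin}_{x\in X}\ h(x,\omega^s)+\langle\lambda_{k-1}^s,x\rangle+\frac\rho2\|x-\bar x_{k-1}\|^2,\qquad \bar x_k=\frac1{N_k}\sum_{s\le N_k}x_k^s. \tag{2}$$

- **Update the dual variables.** For $s\le N_k$,
$$\lambda_k^s=\lambda_{k-1}^s+\rho(x_k^s-\bar x_k). \tag{3}$$

> **Algorithm 1.** Choose $\bar x_0\in X$ and $\rho>0$. For $k=1,2,\dots$:
>
> 1. Add scenarios $N_{k-1}+1,\dots,N_k$ with zero multipliers.
> 2. Compute $x_k^s$ and $\bar x_k$ from (2).
> 3. Compute $\lambda_k^s$ from (3).

By induction, $\sum_s\lambda_k^s=0$ for every $k$.

Dividing $h$ and the multipliers by $\rho$ reduces the algorithm to $\rho=1$, and all proofs use this normalization. Write $\mathcal N_X$ for the normal cone of $X$. The optimality condition in (2) is then
$$-\mu_k^s\in\partial h(x_k^s,\omega^s)+\mathcal N_X(x_k^s),\qquad \mu_k^s:=\lambda_k^s+\bar x_k-\bar x_{k-1}. \tag{4}$$

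## 3. Convergence Properties

### 3.1. Bounded Multipliers and Primal Convergence

**Assumption 1.** $X$ is a nonempty polytope of diameter $D$. The function $h$ is Borel, and $\mathbb E|h(x,\tilde\omega)|<\infty$ on $X$. Each $h(\cdot,\omega)$ is finite and convex on $\mathbb R^n$, and is $G$-Lipschitz on a fixed neighborhood of $X$, where $G>0$.

**Assumption 2.** Almost surely, $N_k\to\infty$ and $N_{k+1}/N_k\to1$.

Both assumptions hold throughout. Probability spaces are complete, and measurability of the sets and selections below follows from the usual rules [12, Chapter 14].

**Lemma 1.** *There is a constant $\kappa$, depending only on $X$, such that $\|\lambda_k^s\|\le K:=\kappa G$ for all $k$ and $s$.*

*Proof.* We may assume that $X$ is not a point. Let $\mathcal E$ be the finite set of unit vectors $(v-v')/\|v-v'\|$, where $v\ne v'$ are vertices of $X$. Let $\mathcal M$ consist of the orthogonal complements of all subsets of $\mathcal E$. In particular $\mathbb R^n\in\mathcal M$. Write $P_M$ for the orthogonal projection onto $M$, and let $\theta$ be the least nonzero value of $\|P_Me\|$ for $M\in\mathcal M$ and $e\in\mathcal E$. Define
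$$\gamma_0=0,\qquad \gamma_{i+1}=\gamma_i+\theta^{-2}(3G+\sqrt{\gamma_i})^2,\qquad \Phi(z)=\max_{M\in\mathcal M}\big(\|P_Mz\|^2+\gamma_{\operatorname{codim}M}\big).$$
Then $\Phi$ is convex, $\Phi(z)\ge\|z\|^2$, and $\Phi(0)\le\gamma_n=:\kappa^2G^2$.

Suppose that $M$, of codimension $i$, attains the maximum at $z$. We claim that
$$e\in\mathcal E,\quad \langle z,e\rangle\ge-2G\quad\Longrightarrow\quad\langle P_Mz,e\rangle\ge0. \tag{5}$$
This is clear if $P_Me=0$. Otherwise, comparing $M$ with $M\cap e^\perp$ gives
$$\langle P_Mz,e\rangle^2/\|P_Me\|^2\ge\gamma_{i+1}-\gamma_i,$$
so $|\langle P_Mz,e\rangle|\ge3G+\sqrt{\gamma_i}$. Comparing $M$ with $\mathbb R^n$ gives $\|z-P_Mz\|^2\le\gamma_i$, so $\langle P_Mz,e\rangle\ge-2G-\sqrt{\gamma_i}$. These two bounds prove (5).

Take $s,t\le N_k$ and $z=\lambda_k^t-\lambda_k^s$. By (4), $z$ is within $2G$ of $\nu^s-\nu^t$ for some $\nu^s\in\mathcal N_X(x_k^s)$ and $\nu^t\in\mathcal N_X(x_k^t)$. The point $x_k^s$ is a convex combination of vertices $v$ maximizing $\langle\nu^s,\cdot\rangle$. Likewise, $x_k^t$ is a convex combination of vertices $v'$ maximizing $\langle\nu^t,\cdot\rangle$. Every such pair satisfies $\langle\nu^s-\nu^t,v-v'\rangle\ge0$. Hence (5) gives $\langle P_Mz,x_k^s-x_k^t\rangle\ge0$, and
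$$\Phi(\lambda_{k-1}^t-\lambda_{k-1}^s)=\Phi(z+x_k^s-x_k^t)\ge\Phi(z).$$

It follows by induction that $\Phi(\lambda_k^t-\lambda_k^s)\le\Phi(0)$ for all $s,t\ge1$. The last display handles $s,t\le N_k$. Convexity handles the other indices, because their multiplier $0$ is the average of $\lambda_k^1,\dots,\lambda_k^{N_k}$. Taking $t>N_k$ finishes the proof. ∎

**Lemma 2.** *Let $\mathcal T$ be firmly nonexpansive with a fixed point $z^\circ$. If $\|z_j-\mathcal Tz_{j-1}\|\le\eta$ for $j=1,\dots,m$, then*
$$\|z_m-\mathcal T^mz_0\|\le m\eta,\qquad \|z_m-z_{m-1}\|\le\frac{\|z_0-z^\circ\|}{\sqrt m}+2m\eta .$$

*Proof.* The first bound follows from nonexpansiveness. The step lengths of the exact iteration are nonincreasing, and their squares sum to at most $\|z_0-z^\circ\|^2$. Together with the first bound, this gives the second. ∎

**Theorem 1.** *Almost surely, $f(\bar x_k)\to\min_Xf$.*

*Proof.* Fix $m<k$. Let $\mathcal T$ be one classic PH iteration on the first $N_k$ scenarios. It acts on pairs $(\bar x,\lambda)$ with $\sum_s\lambda^s=0$. By [11] it is a resolvent, hence firmly nonexpansive, for the squared norm $\|\bar x\|^2+N_k^{-1}\sum_s\|\lambda^s\|^2$.

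Let $x^\circ$ minimize $f_k:=N_k^{-1}\sum_{s\le N_k}h(\cdot,\omega^s)$ on $X$. Choose $g^s\in\partial h(x^\circ,\omega^s)$ whose average satisfies $-\bar g\in\mathcal N_X(x^\circ)$. Then $(x^\circ,(\bar g-g^s)_s)$ is a fixed point whose multipliers have norm at most $2G$.

Put $z_j=(\bar x_j,(\lambda_j^s)_{s\le N_k})$ and $\eta=1-N_{k-m}/N_k$. For $k-m<j\le k$, the points $z_j$ and $\mathcal Tz_{j-1}$ use the same subproblem solutions for $s\le N_j$. Their first components, and their multipliers with $s\le N_j$, differ by at most $D\eta$. The other multipliers differ by at most $D$. Thus $\|z_j-\mathcal Tz_{j-1}\|\le2D\sqrt\eta$.

Lemmas 1 and 2 now give $\limsup_k\|z_k-z_{k-1}\|\le(D+K+2G)/\sqrt m$. Since $m$ is arbitrary,
$$R_k^2:=\|\bar x_k-\bar x_{k-1}\|^2+\frac1{N_k}\sum_{s\le N_k}\|x_k^s-\bar x_k\|^2\to0 .$$
For $x\in X$, (4) implies
$$h(x,\omega^s)\ge h(\bar x_k,\omega^s)-\langle\mu_k^s,x-\bar x_k\rangle-(G+K+D)\|x_k^s-\bar x_k\|.$$
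The $\mu_k^s$ average to $\bar x_k-\bar x_{k-1}$, so $f_k(\bar x_k)-\min_Xf_k\le(G+K+2D)R_k$. Finally, $f_k\to f$ uniformly on $X$ almost surely, by the strong law and the common Lipschitz constant. ∎

### 3.2. Scenario Price Sets and Local Approximation

**Assumption 3.** Problem (1) has a unique solution $x^*$. Moreover $h=q+p$, where $q$ and $p$ are Borel, finite and convex in $x$. For almost every $\omega$, $q(\cdot,\omega)$ is differentiable at $x^*$ and $p(\cdot,\omega)$ is piecewise linear.

**Definition 1.** The *admissible prices* of outcome $\omega$ form the set
$$\Lambda(\omega)=\Big\{\lambda:\ x^*\in\operatorname*{argmin}_{x\in X}\ h(x,\omega)+\langle\lambda,x\rangle\Big\}=-\partial h(x^*,\omega)-\mathcal N_X(x^*).$$
Let $L(\omega)$ be the subspace parallel to its affine hull, and let $P(\omega)$ be the orthogonal projection onto $L(\omega)$. A *dual solution* is an integrable function $\lambda(\cdot)$ with $\mathbb E\lambda(\tilde\omega)=0$ and $\lambda(\omega)\in\Lambda(\omega)$ almost surely.

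These are exactly the zero-mean price systems for which the Lagrangian bound $\mathbb E\min_{x\in X}[h(x,\tilde\omega)+\langle\lambda(\tilde\omega),x\rangle]$ equals $f(x^*)$.

**Assumption 4** (strict complementarity). There are a bounded dual solution $\lambda^\circ$ and $r>0$ such that, almost surely, $\lambda^\circ(\omega)+v\in\Lambda(\omega)$ for all $v\in L(\omega)$ with $\|v\|\le r$.

We use Assumption 4 mainly through the inequality
$$\langle w-\lambda^\circ(\omega),\xi\rangle\ge r\|\xi\|\qquad\text{for } w\in\Lambda(\omega),\ \ \xi\in\mathcal N_{\Lambda(\omega)}(w)\cap L(\omega). \tag{6}$$
It follows by testing the normal vector $\xi$ at $\lambda^\circ(\omega)+r\xi/\|\xi\|$.

**Lemma 3.** *Let $h(x,\omega)=\langle c,x\rangle+q(x,\omega)+p(x,\omega)$. Suppose that $q(\cdot,\omega)$ is convex and differentiable, and that $p(\cdot,\omega)$ is a maximum of affine functions whose slopes belong to a fixed finite set. Then Assumptions 3 and 4 hold for Lebesgue-almost every $c$.*

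*Proof.* For almost every linear perturbation, a proper convex function has at most one minimizer, and zero lies in the relative interior of the subdifferential there [6, Corollary 3.5]. Apply this to $f$ plus the indicator of $X$.

We have $\Lambda(\omega)=-c-\nabla q(x^*,\omega)+Z_{i(\omega)}$ for finitely many polyhedra $Z_i$, which occur with probabilities $\pi_i>0$. Interchanging expectation and subdifferential gives
$$0\in\operatorname{ri}\Big(-c-\mathbb E\nabla q(x^*,\tilde\omega)+\sum_i\pi_iZ_i\Big).$$
The relative interior of a sum is the sum of the relative interiors. Hence there are $z_i\in\operatorname{ri}Z_i$ for which $\lambda^\circ(\omega)=-c-\nabla q(x^*,\omega)+z_{i(\omega)}$ has mean zero. This function is bounded by Assumption 1, and one radius $r$ serves all $i$. ∎

**Remark.** Lemma 3 covers smooth costs with any distribution. It also covers two-stage linear programs with finite recourse cost on $X$, provided that either only the right-hand side is random or there are finitely many outcomes.

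Assumptions 3 and 4 are in force from now on. In lemmas and proofs we translate so that $x^*=0$. Theorem 1 then gives $\bar x_k\to0$. We abbreviate $\Lambda(\omega^s)$, $L(\omega^s)$ and $P(\omega^s)$ to $\Lambda_s$, $L_s$ and $P_s$.

**Definition 2.** Let $J_\omega$ be one multiplier update with the average frozen at $x^*$:
$$J_\omega(\lambda)=\lambda+\rho(x-x^*),\qquad x=\operatorname*{argmin}_{y\in X}\ h(y,\omega)+\langle\lambda,y\rangle+\frac\rho2\|y-x^*\|^2 .$$
The *entry price* of $\omega$ is $a(\omega)=\lim_mJ_\omega^m(0)$.

The map $J_\omega$ is firmly nonexpansive. Its fixed-point set is $\Lambda(\omega)$, which contains a point of norm at most $G$. Its iterates therefore converge [2, Chapter 5], and $a(\omega)\in\Lambda(\omega)$ with $\|a(\omega)\|\le2G$.

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there are a set $\Omega_\varepsilon$ of probability at least $1-\varepsilon$ and an integer $m\ge1$ with the following properties. Put*
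$$\Gamma_k=\{s\le N_{k-m}:\ \omega^s\in\Omega_\varepsilon\}.$$
*Almost surely, for all large $k$:*

*(a) For every $s\in\Gamma_k$ there is $w_k^s\in\Lambda_s$ with $\|\lambda_k^s-w_k^s\|\le\varepsilon$ and $-x_k^s\in\mathcal N_{\Lambda_s}(w_k^s)$.*

*(b) For every $s\in\Gamma_k\setminus\Gamma_{k-1}$, we have $\|\lambda_{k-1}^s-a(\omega^s)\|\le\varepsilon$.*

*Moreover, almost surely, for each fixed $s$ and all large $k$ there are $w_k^s\in\Lambda_s$ with $-x_k^s\in\mathcal N_{\Lambda_s}(w_k^s)$ and $\lambda_k^s-w_k^s\to0$.*

*Proof.* Near $0$, the sum of $p(\cdot,\omega)$ and the indicator of $X$ equals a constant plus the support function of $Z=\partial p(0,\omega)+\mathcal N_X(0)$. Suppose that $x$ is small and $-\mu\in\partial h(x,\omega)+\mathcal N_X(x)$. Then $-\mu=g+z$ with $g\in\partial q(x,\omega)$, $z\in Z$ and $x\in\mathcal N_Z(z)$.

The point $w=-\nabla q(0,\omega)-z$ lies in $\Lambda(\omega)$ and satisfies $-x\in\mathcal N_{\Lambda(\omega)}(w)$. Also $\|\mu-w\|=\|g-\nabla q(0,\omega)\|$, which tends to zero with $x$ by outer semicontinuity of $\partial q$. We can therefore choose $\delta>0$ such that, with probability at least $1-\varepsilon/2$, this construction applies and gives $\|\mu-w\|\le\varepsilon/2$ whenever $\|x\|\le\delta$.

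Next choose $m$ such that $(K+G)/\sqrt m\le\delta/2$ and such that $\|J_\omega^m(0)-a(\omega)\|\le\varepsilon/2$ with probability at least $1-\varepsilon/2$. Let $\Omega_\varepsilon$ be the intersection of the two events.

Nonexpansiveness of the proximal map gives
$$\|\lambda_j^s-J_{\omega^s}(\lambda_{j-1}^s)\|\le\|\bar x_{j-1}\|+\|\bar x_j\|\qquad(s\le N_j).$$
The right side tends to zero. By Lemma 2, $\|x_k^s\|\le(K+G)/\sqrt m+o(1)$ uniformly over $s\le N_{k-m}$. Since $\mu_k^s-\lambda_k^s=\bar x_k-\bar x_{k-1}\to0$, this proves (a).

In (b), $\lambda_{k-1}^s$ results from exactly $m$ updates starting at zero, so the first bound of Lemma 2 applies. For fixed $s$, letting $m\to\infty$ shows that $x_k^s\to0$, which proves the last assertion. ∎

Normal cones to $\Lambda_s$ are invariant under adding vectors of $L_s^\perp$. Thus, whenever $w_k^s$ is defined,
$$\xi_k^s:=-P_sx_k^s\in\mathcal N_{\Lambda_s}(w_k^s)\cap L_s,\qquad P_s(\lambda_k^s-\lambda_{k-1}^s)=-P_s\bar x_k-\xi_k^s. \tag{7}$$
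Each multiplier is pushed by the common vector $-\bar x_k$ and reflected at the boundary of its own admissible set.

### 3.3. The Limiting Price Profile

For $u\in\mathbb R^n$, let $\varphi_u(\cdot,\omega)$ solve
$$\varphi_u'(t,\omega)\in u-\mathcal N_{\Lambda(\omega)}(\varphi_u(t,\omega)),\qquad\varphi_u(0,\omega)=a(\omega). \tag{8}$$
This is the gradient flow of a linear function on a closed convex set. From any starting point in that set it has a unique Lipschitz solution, and almost everywhere
$$\|\varphi_u'\|\le\|u\|,\qquad \langle u,\varphi_u'\rangle=\|\varphi_u'\|^2 \tag{9}$$
[4, Theorems 3.1 and 3.2]. The reflection $\nu=Pu-\varphi_u'$ belongs to $\mathcal N_\Lambda(\varphi_u)\cap L$ and has norm at most $2\|u\|$.

Let $\tilde\tau$ be exponential with mean one and independent of $\tilde\omega$. Functions of $(t,\omega)$ inside an expectation are evaluated at $(\tilde\tau,\tilde\omega)$ unless stated otherwise. For locally Lipschitz $g$ whose derivative grows polynomially, integration by parts gives
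$$\mathbb E\,g'(\tilde\tau)=\mathbb E\,g(\tilde\tau)-g(0). \tag{10}$$

Put $A=\mathbb EP(\tilde\omega)$ and $V=\operatorname{range}A$. Since $\mathbb E\|Pv\|^2=\langle v,Av\rangle$, we have $L(\omega)\subseteq V$ almost surely. Fix $\sigma>0$ with $A\succeq\sigma I$ on $V$.

**Definition 3.** The set of *drifts* is $U=\{u\in V:\ \mathbb E\varphi_u=0\}$.

**Theorem 2.** *The set $U$ is nonempty, compact and convex. Up to a null set of outcomes, all $u\in U$ give the same profile $\varphi:=\varphi_u$. Moreover, $0\in U$ if and only if $\mathbb Ea(\tilde\omega)=0$.*

*Proof.* Let $\Psi(u)=\mathbb E\varphi_u$. Monotonicity of normal cones gives
$$\big(\tfrac12\|\varphi_u-\varphi_v\|^2\big)'\le\langle u-v,\varphi_u-\varphi_v\rangle .$$
Hence $\|\varphi_u(t)-\varphi_v(t)\|\le t\|u-v\|$, and $\Psi$ is continuous. By (10),
$$\tfrac12\mathbb E\|\varphi_u-\varphi_v\|^2\le\langle u-v,\Psi(u)-\Psi(v)\rangle .$$
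This proves uniqueness of the profile. If one profile solves (8) for two vectors, it does so for their convex combinations. Thus $U$ is convex.

For existence, take $u\in V$ and put $y=\varphi_u-\lambda^\circ\in L$. Then $\Psi(u)=\mathbb Ey\in V$. By (6), $\langle u,y\rangle\ge(\frac12\|y\|^2)'+r\|\nu\|$. Therefore
$$\langle u,\Psi(u)\rangle\ge\tfrac12\mathbb E\|y\|^2-\tfrac12\mathbb E\|y(0)\|^2+r\,\mathbb E\|\nu\|.$$
For fixed $\omega$, (10) gives $Pu=\mathbb E_{\tilde\tau}[\nu+y]-y(0)$. Since $\mathbb E\|Pu\|\ge\|Au\|\ge\sigma\|u\|$, we obtain
$$\mathbb E\|\nu\|\ge\sigma\|u\|-\mathbb E\|y\|-\mathbb E\|y(0)\|.$$
Using $\frac12\|y\|^2-r\|y\|\ge-r^2/2$, we conclude that $\langle u,\Psi(u)\rangle\ge r\sigma\|u\|-C$, with $C$ independent of $u$. So $U$ is bounded, and Brouwer's theorem on a large ball of $V$ gives a zero of $\Psi$. The last assertion holds because $\varphi_0\equiv a$. ∎

**Lemma 5.** *Let $g(t,\omega)$ be measurable, continuous in $t$, and bounded in norm by $C(1+t)^b$ for some $b\ge0$. Almost surely,*
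$$\frac1N\sum_{s\le N}g\big(\log(N/s),\omega^s\big)\to\mathbb Eg .$$
*If $g$ is locally Lipschitz in an additional finite-dimensional parameter, with Lipschitz constants of the same growth, one null set serves all parameter values.*

*Proof.* We may take $g$ scalar. The indices $s\le\beta N$ contribute at most $C\int_0^\beta(1+\log(1/x))^b\,dx$ in absolute value, which tends to zero with $\beta$. Partition $[\beta,1]$ into finitely many intervals. On each, bound $g(\log(1/x),\omega)$ by its supremum and infimum in $x$, and apply the strong law to the corresponding block of indices.

Refine the partition and use dominated convergence. The limit is $\int_0^1\mathbb Eg(\log(1/x),\tilde\omega)\,dx=\mathbb Eg$. For the last assertion, use a countable dense set of parameters. ∎

All our laws of large numbers hold along the full sequence $N\to\infty$. This is why $N_k$ may depend on the data.

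### 3.4. Energy Estimates and Convergence of the Multipliers

Fix $u\in U$ and put
$$\tau_k=\log N_k,\qquad\alpha_k=\tau_k-\tau_{k-1}\to0,\qquad\psi_k^s=\varphi(\tau_k-\log s,\omega^s).$$
For $s\in\Gamma_k$, let $d_k^s=\langle w_k^s-\psi_k^s,\xi_k^s\rangle$. This is nonnegative by (7). Below, $\varepsilon$ runs through a sequence tending to zero, and constants $C$ do not depend on $\varepsilon$ or $k$.

**Lemma 6.** *For sufficiently small $\varepsilon$, almost surely there is $k_0$ such that, for all large $k$,*
$$\sum_{j=k_0}^k\sum_{s\in\Gamma_j}\|\xi_j^s\|\le CN_k, \tag{11}$$
$$\sum_{s\le N_k}\|\lambda_k^s-\psi_k^s\|^2+\sum_{j=k_0}^k\sum_{s\in\Gamma_j}d_j^s\le C\sqrt\varepsilon\,N_k. \tag{12}$$

*Proof.* Define the energy
$$Q_k(z)=\min_{b\in V}\ \frac12\sum_{s\in\Gamma_k}\|P_s(z^s-b)\|^2 .$$
By the strong law, for small $\varepsilon$ and large $k$,
$$A_k:=\frac1{N_k}\sum_{s\in\Gamma_k}P_s\succeq\frac\sigma2I\ \text{ on }V,\qquad N_k-|\Gamma_k|\le2\varepsilon N_k. \tag{13}$$

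We compare the multipliers with two profiles, $\chi=\lambda^\circ$ and $\chi=\varphi$. Both take values in $\Lambda$, have mean zero, and satisfy $\chi'=Pv-\nu$. In the first case $v=\nu=0$. In the second, $v=u$ and $\nu$ is the reflection in (8).

Put $\chi_k^s=\chi(\tau_k-\log s,\omega^s)$ and $e_k^s=\lambda_k^s-\chi_k^s$. The minimizer in $Q_k(e_k)$ is
$$b_k=A_k^{-1}\frac1{N_k}\sum_{s\in\Gamma_k}P_se_k^s .$$

*Step 1: $b_k$ is small.* Lemma 1 and (9) give $\|e_k^s\|\le C(1+\log(N_k/s))$, so the fourth powers have bounded average. By (13) and the Cauchy–Schwarz inequality,
$$\sum_{s\le N_k,\ s\notin\Gamma_k}\big(\|e_k^s\|+\|e_k^s\|^2\big)\le C\sqrt\varepsilon\,N_k. \tag{14}$$
The zero-sum identity and Lemma 5 give $\sum_{s\le N_k}e_k^s=o(N_k)$. For $s\in\Gamma_k$ we have $w_k^s-\chi_k^s\in L_s$, so $\|e_k^s-P_se_k^s\|\le\varepsilon$. Consequently $\|b_k\|\le C\sqrt\varepsilon$ for large $k$.

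*Step 2: one iteration.* Let $\nu_k^s=\int_{\tau_{k-1}}^{\tau_k}\nu(t-\log s,\omega^s)\,dt$. By (7), for $s\in\Gamma_k$,
$$P_s(e_k^s-e_{k-1}^s)=-P_s(\bar x_k+\alpha_kv)+\nu_k^s-\xi_k^s .$$
The function $Q_k$ is convex. Its gradient at $e_k$ has components $P_s(e_k^s-b_k)$, and these sum to zero. The common term $\bar x_k+\alpha_kv$ therefore drops out of the gradient inequality for $Q_k(e_k)-Q_k(e_{k-1})$. Using $b_{k-1}$ as a trial point in $Q_k(e_{k-1})$, we obtain
$$Q_k(e_k)-Q_{k-1}(e_{k-1})\le\sum_{s\in\Gamma_k}\langle e_k^s-b_k,\nu_k^s-\xi_k^s\rangle+\frac12\sum_{s\in\Gamma_k\setminus\Gamma_{k-1}}\|e_{k-1}^s-b_{k-1}\|^2. \tag{15}$$
In the first sum, $e_k^s-b_k$ is within $C\sqrt\varepsilon$ of $w_k^s-\chi_k^s$.

*Step 3: the choice $\chi=\lambda^\circ$.* Take $\varepsilon$ so small that this error is at most $r/2$. By (6), the right side of (15) is at most
$$-\frac r2\sum_{s\in\Gamma_k}\|\xi_k^s\|+C(|\Gamma_k|-|\Gamma_{k-1}|).$$
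Summing proves (11), because $Q_k\ge0$ and the initial energy is eventually smaller than $N_k$.

*Step 4: the choice $\chi=\varphi$.* For $t\in[\tau_{k-1},\tau_k]$, the vector $\nu(t-\log s,\omega^s)$ is normal to $\Lambda_s$ at a point within $\alpha_k\|u\|$ of $\psi_k^s$. Hence
$$\langle w_k^s-\psi_k^s,\nu_k^s\rangle\le C\alpha_k^2,\qquad\|\nu_k^s\|\le C\alpha_k. \tag{16}$$
For $s\in\Gamma_k\setminus\Gamma_{k-1}$ and large $k$, Lemma 4(b) gives
$$\|e_{k-1}^s\|\le\varepsilon+\|u\|\log(N_{k-1}/N_{k-m-1})\le2\varepsilon .$$
Eventually $\alpha_k\le\sqrt\varepsilon$ and $N_k\alpha_k\le2(N_k-N_{k-1})$. Thus (15) becomes
$$Q_k(e_k)-Q_{k-1}(e_{k-1})+\sum_{s\in\Gamma_k}d_k^s\le C\sqrt\varepsilon\Big(\sum_{s\in\Gamma_k}\|\xi_k^s\|+N_k-N_{k-1}+|\Gamma_k|-|\Gamma_{k-1}|\Big).$$
Sum this inequality and use (11). Since
$$\sum_{s\in\Gamma_k}\|e_k^s\|^2\le C\big(Q_k(e_k)+N_k\|b_k\|^2+N_k\varepsilon^2\big),$$
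combining the result with (14) proves (12). ∎

**Theorem 3.** *Under Assumptions 1–4, almost surely,*
$$\frac1{N_k}\sum_{s=1}^{N_k}\Big\|\lambda_k^s-\varphi\Big(\log\frac{N_k}s,\omega^s\Big)\Big\|^2\longrightarrow0 .$$
*In particular, the empirical distribution of $(\omega^s,\lambda_k^s)$, $s\le N_k$, converges weakly to the law of $(\tilde\omega,\varphi(\tilde\tau,\tilde\omega))$.*

*Proof.* Let $\varepsilon\to0$ in (12). For the second assertion, apply Lemma 5 to a countable convergence-determining family of bounded Lipschitz functions. ∎

**Remark.** The limit depends neither on $\bar x_0$ nor on the sample sizes, and it depends on $\rho$ only through $a$. Sampling more slowly does not change it, however many iterations are performed between consecutive draws.

### 3.5. Accumulated Error and Individual Multipliers

Define the accumulated decision error
$$B_k=\rho\sum_{j\le k}P_V(x^*-\bar x_j).$$

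**Theorem 4.** *Almost surely, the following holds. Along any sequence of pairs $k\le l$ with $k\to\infty$ and $\tau_l-\tau_k\to T\in[0,\infty)$,*
$$\operatorname{dist}(B_l-B_k,\,TU)\to0 .$$
*Consequently $\operatorname{dist}(B_k/\log N_k,U)\to0$, and*
$$\liminf_k\frac1{\log N_k}\sum_{j\le k}\|\bar x_j-x^*\|\ge\frac{\operatorname{dist}(0,U)}\rho .$$

*Proof.* Summing (7) gives
$$P_s(B_l-B_k)=P_s(\lambda_l^s-\lambda_k^s)+\sum_{k<j\le l}\xi_j^s\qquad(s\in\Gamma_k). \tag{17}$$
Average over $s$ and use Lemma 1, (11) and (13), with one fixed small $\varepsilon$. This gives $\|B_l-B_k\|\le CN_l/N_k$ for large $k$. It is therefore enough to show that every subsequential limit $\beta$ of $B_l-B_k$ belongs to $TU$.

Let $\chi$ be either $\varphi_v$ with $v\in V$, or $\lambda^\circ+Pv$ with $\|v\|\le r$. We claim that
$$\mathbb E\langle\beta-T\varphi',\varphi-\chi\rangle\ge0. \tag{18}$$
In the proof of this claim, constants may also depend on $T$ and $\chi$.

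Fix an integer $I$ and put $\Delta=T/I$. Since $\alpha_j\to0$, we can split $(k,l]$ into $I$ consecutive, possibly empty, windows $(k',l']$ with $\tau_{l'}-\tau_{k'}\to\Delta$. For one window, put $g^s=\psi_{k'}^s-\chi_{k'}^s\in L_s$. For $s\in\Gamma_{k'}$ and $k'<j\le l'$,
$$\begin{aligned}\langle g^s,\xi_j^s\rangle&=\langle w_j^s-\chi_{k'}^s,\xi_j^s\rangle-d_j^s+\langle\psi_{k'}^s-\psi_j^s,\xi_j^s\rangle\\&\ge-d_j^s-\|u\|(\Delta+o(1))\|\xi_j^s\|.\end{aligned}$$
Together with (17), this gives
$$\frac1{N_{k'}}\sum_{s\in\Gamma_{k'}}\big\langle g^s,B_{l'}-B_{k'}-\lambda_{l'}^s+\lambda_{k'}^s\big\rangle\ge-\frac1{N_k}\sum_{k'<j\le l'}\sum_{s\in\Gamma_j}\Big(d_j^s+\|u\|(\Delta+o(1))\|\xi_j^s\|\Big).$$

On the left, including all $s\le N_{k'}$ changes the value by at most $C\sqrt\varepsilon$, as in (14). Replacing $\lambda$ by $\psi$ changes it by $o(1)$, by Theorem 3. Now apply Lemma 5, add the $I$ inequalities, and bound the right side by (11) and (12). In the limit,
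$$\mathbb E\Big\langle\varphi-\chi,\ \beta-I\big(\varphi(\tilde\tau+\Delta,\tilde\omega)-\varphi(\tilde\tau,\tilde\omega)\big)\Big\rangle\ge-C(I\sqrt\varepsilon+\Delta).$$
Let $\varepsilon\to0$ and then $I\to\infty$. Dominated convergence proves (18).

Suppose that $T=0$ and $\beta\ne0$. With $\chi=\lambda^\circ+rP\beta/\|\beta\|$, inequality (18) gives $\langle\beta,A\beta\rangle\le0$. This is impossible because $\beta\in V$.

If $T>0$, take $v=\beta/T$ and $\chi=\varphi_v$. Divide (18) by $T$ and add the expectation of the normal-cone inequality $\langle v-\varphi_v',\varphi_v-\varphi\rangle\ge0$. The result is $\mathbb E(\|\varphi-\varphi_v\|^2)'\le0$. By (10), $\varphi_v=\varphi$, so $v\in U$.

For the consequences, split the iterations at the first times $\tau_k$ reaches each integer. The increments of $B$ over complete blocks approach the compact convex set $U$, and the increment over the last incomplete block is bounded. Averaging gives $\operatorname{dist}(B_k/\tau_k,U)\to0$. The final bound follows from the triangle inequality. ∎

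**Theorem 5.** *Suppose that $U=\{u\}$. Almost surely, for every fixed $s$, all cluster points of $(\lambda_k^s)_k$ belong to*
$$F(\omega^s),\qquad\text{where } F(\omega)=\operatorname*{argmax}_{\lambda\in\Lambda(\omega)}\ \langle u,\lambda\rangle .$$
*Every integrable selection of $F$ satisfies $\langle u,\mathbb E\lambda(\tilde\omega)\rangle\ge r\sigma\|u\|$. Thus, if $u\ne0$, no selection of $F$ has mean zero.*

*Proof.* Fix $s$ and omit it from the notation. Take the points $w_j$ from the last assertion of Lemma 4. Fix $T>0$. For large $l$, let $k$ be the first index with $\tau_k\ge\tau_l-T$, so that $\tau_l-\tau_k\to T$. For $k\le j\le l$, put
$$y_j=P\big(\lambda_j-B_j+B_k+(\tau_j-\tau_k)u\big).$$
By (7), $y_j-y_{j-1}=\alpha_jPu-\xi_j$. Theorem 4 holds along every sequence of pairs, so
$$\eta:=\max_{k\le j\le l}\|y_j-Pw_j\|\to0\qquad(l\to\infty).$$
By (6),
$$\tfrac12\|y_j-P\lambda^\circ\|^2-\tfrac12\|y_{j-1}-P\lambda^\circ\|^2\le C\alpha_j-(r-\eta)\|\xi_j\|.$$
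Hence $\sum_{k<j\le l}\|\xi_j\|\le C(1+T)$ for large $l$.

Let $\zeta$ solve $\zeta'\in u-\mathcal N_\Lambda(\zeta)$ with $\zeta(\tau_k)=w_k$. Let $\nu_j$ be the integral of its reflection over $[\tau_{j-1},\tau_j]$, and put $z_j=y_j-P\zeta(\tau_j)$. Then $z_j-z_{j-1}=\nu_j-\xi_j$ and $\|z_k\|\le\eta$. Arguing as in (16),
$$\tfrac12\|z_j\|^2-\tfrac12\|z_{j-1}\|^2\le\langle z_j,\nu_j-\xi_j\rangle\le C\alpha_j^2+\eta(C\alpha_j+\|\xi_j\|).$$
Summing shows that $z_l\to0$, and therefore $\lambda_l-\zeta(\tau_l)\to0$.

For any $z\in\Lambda$ we have $(\frac12\|\zeta-z\|^2)'\le\langle u,\zeta-z\rangle$. By (9), $\langle u,\zeta\rangle$ is nondecreasing. Integration gives
$$\limsup_l\ \langle u,z-\lambda_l\rangle\le\frac{(K+\|z\|)^2}{2T}.$$
Let $T\to\infty$. Cluster points lie in $\Lambda$ by Lemma 4, so they lie in $F$.

Finally, Assumption 4 gives $\langle u,\lambda\rangle\ge\langle u,\lambda^\circ(\omega)\rangle+r\|P(\omega)u\|$ for $\lambda\in F(\omega)$. Taking expectations proves the remaining assertions. ∎

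### 3.6. Optimality Condition

Let $\bar\lambda(\omega)=\int_0^\infty e^{-t}\varphi(t,\omega)\,dt$. Since $\Lambda(\omega)$ is closed and convex and $\mathbb E\varphi=0$, the function $\bar\lambda$ is a dual solution. We can now decide when the multipliers themselves approach a dual solution.

**Theorem 6.** *Under Assumptions 1–4:*

*(a) If $\mathbb Ea(\tilde\omega)=0$, then $a$ is a dual solution and $N_k^{-1}\sum_{s\le N_k}\|\lambda_k^s-a(\omega^s)\|^2\to0$ almost surely.*

*(b) If $\mathbb Ea(\tilde\omega)\ne0$, then for every bounded measurable function $\lambda(\cdot)$, almost surely,*
$$\lim_k\frac1{N_k}\sum_{s\le N_k}\|\lambda_k^s-\lambda(\omega^s)\|^2\ \ge\ \mathbb E\|\varphi-\bar\lambda\|^2\ >\ 0 .$$
*Moreover, for every $\beta\in(0,1)$, the average of the first $\lfloor\beta N_k\rfloor$ multipliers converges almost surely to a nonzero vector.*

*Proof.* In case (a), Theorem 2 gives $\varphi\equiv a$, and Theorem 3 applies.

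In case (b), Theorem 3 and Lemma 5 show that the limit equals $\mathbb E\|\varphi-\lambda\|^2$. This is minimized by the conditional mean $\bar\lambda$. Since $\mathbb E\varphi=0\ne\mathbb Ea$, the path $\varphi(\cdot,\omega)$ is nonconstant with positive probability. The minimum is therefore positive.

By the same two results, the partial average converges to $\mathbb E\varphi(\tilde\tau+\log(1/\beta),\tilde\omega)$. Take $u\in U$. By (9), the continuous function $H(t)=\langle u,\mathbb E\varphi(t,\tilde\omega)\rangle$ is nondecreasing and nonconstant. Hence $\mathbb EH(\tilde\tau+\log(1/\beta))>\mathbb EH(\tilde\tau)=0$. ∎

Recall that the expected value of perfect information is $\mathrm{EVPI}=\min_Xf-\mathbb E\min_Xh(\cdot,\tilde\omega)$.

**Theorem 7.** *Suppose that $\tilde\omega$ has finitely many outcomes and $h(x,\omega)=\langle c,x\rangle+p(x,\omega)$, with $p(\cdot,\omega)$ convex and piecewise linear. Fix $\rho>0$. For Lebesgue-almost every $c$, Assumptions 3 and 4 hold, $U$ consists of one vector $u$, and*
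$$u=0\iff\mathrm{EVPI}=0 .$$

*Proof.* The assumptions hold for almost every $c$ by Lemma 3. A unique minimizer corresponds to a vertex of the epigraph of $\mathbb Ep$ over $X$, so there are finitely many candidates for $x^*$. Fix one.

Let $\Lambda^0(\omega)$ and $J_\omega^0$ be the objects of Definitions 1 and 2 for this $x^*$ and $c=0$. The map $R_\omega=\lim_m(J_\omega^0)^m$ is nonexpansive and takes values in $\Lambda^0(\omega)$. For general $c$,
$$\Lambda(\omega)=\Lambda^0(\omega)-c,\qquad a(\omega)=R_\omega(c)-c .$$

*Uniqueness of the drift.* Suppose that $U$ contains distinct vectors $u$ and $v$. Call a face of the polyhedron $\Lambda^0(\omega)$ *visited* if $\varphi(t,\omega)+c$ lies in its relative interior for a set of times of positive measure. Let $W$ be the sum, over all outcomes, of the direction spaces of the visited faces.

For almost every $t$, both $u-\varphi'$ and $v-\varphi'$ are normal at $\varphi$. Thus $u-v\perp W$, and $W\ne\mathbb R^n$. At almost every time, $\varphi'$ is parallel to the current face, so $\varphi'\in W$. It follows that $P_{W^\perp}(\varphi(t,\omega)+c)$ is constant in $t$. Its value is the single point onto which any visited face of $\Lambda^0(\omega)$ projects.

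There are finitely many possibilities for $W$ and for these points. Since $\mathbb E(\varphi+c)=c$, the vector $c$ lies in a finite union of proper affine subspaces. This is a null set.

*Vanishing of the drift.* By Theorem 2, $0\in U$ exactly when $c$ is a fixed point of the nonexpansive map $\mathbb ER_{\tilde\omega}$. Its fixed-point set is convex, so the boundary of that set is null.

Suppose that $c$ lies in the interior. For nearby $c'$, the vectors $R_\omega(c')-R_\omega(c)$ have norm at most $\|c'-c\|$ and mean $c'-c$. By strict convexity of the norm, each equals $c'-c$. Hence $R_\omega(c)\in\operatorname{int}\Lambda^0(\omega)$, and some iterate $(J_\omega^0)^m(c)$ lies in this interior.

Now suppose that $\mu=J_\omega^0(\lambda)=\lambda+x$ is interior to $\Lambda^0(\omega)$. Monotonicity of the subdifferential gives $\langle z-\mu,x\rangle\ge0$ for all $z\in\Lambda^0(\omega)$. This forces $x=0$, so $\lambda=\mu$. Backward induction yields $c\in\Lambda^0(\omega)$.

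Thus $0\in\Lambda(\omega)$ for every outcome, which means $\mathrm{EVPI}=0$. Conversely, $\mathrm{EVPI}=0$ gives $0\in\Lambda(\omega)$ for every outcome. Then $a\equiv0$ and $u=0$. ∎

## 4. Illustrative Examples

The limit can be computed explicitly in the following two instances. The conclusions hold for every $\rho>0$ and every schedule satisfying Assumption 2.

**Example 1 (a linear program with a unique dual solution).** Let $X=[-1,1]$ and $h(x,\omega)=|x-\omega|$. Let $\tilde\omega=-1$ with probability $1/3$ and $\tilde\omega=0$ with probability $2/3$. Then
$$x^*=0,\qquad\Lambda(-1)=\{-1\},\qquad\Lambda(0)=[-1,1].$$
The only dual solution is $\lambda(-1)=-1$, $\lambda(0)=1/2$, and Assumption 4 holds with $r=1/2$.

The entry prices are $a(-1)=-1$ and $a(0)=0$. Hence $\varphi(t,0)=\min\{ut,1\}$, where the unique drift solves
$$u(1-e^{-1/u})=\tfrac12,\qquad u\approx0.6275 .$$
Among the copies of outcome $0$, the multipliers have limiting density $u^{-1}e^{-y/u}$ on $[0,1)$ and an atom of mass $e^{-1/u}\approx0.203$ at $1$. The multiplier of each fixed copy converges to $1$, which is twice the correct price. The decisions satisfy $\sum_{j\le k}\bar x_j\sim-(u/\rho)\log N_k$.

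**Example 2 (a smooth problem with a continuous distribution).** Let $X=[0,1]$ and $h(x,\omega)=\frac12(x-\omega)^2$, with $\tilde\omega$ uniform on $[-2,1]$. Then
$$x^*=0,\qquad\Lambda(\omega)=[\omega,\infty),\qquad a(\omega)=\max\{\omega,0\}.$$
Assumption 4 holds with $\lambda^\circ(\omega)=\omega+\frac12$. The profile is $\varphi(t,\omega)=\max\{\omega,-vt\}$, where the unique drift $u=-v$ is determined by
$$2v-v^2(1-e^{-2/v})=\tfrac12,\qquad v\approx0.293 .$$
For every fixed $s$, $\lambda_k^s\to\omega^s$. These limits have mean $-1/2$, although the multipliers sum to zero at every iteration.

**Remarks.** (a) Neither uniqueness of the dual solution nor smooth, strongly convex costs prevent the phenomenon. One kink or one active constraint can suffice. (b) With finitely many outcomes, averaging the current multipliers over all copies of each outcome recovers the dual solution $\bar\lambda$ in the limit, by Theorem 3. Following one representative of each outcome fails in Example 1.

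## 5. Conclusion

We have determined the limit of the multipliers of PH when the sample grows and new scenarios start from zero.

1. On a polytope, the multipliers are uniformly bounded and the decisions are asymptotically optimal whenever $N_k\to\infty$ and $N_{k+1}/N_k\to1$.
2. Under Assumptions 3 and 4, the limiting multiplier is a sweeping process stopped at an independent exponential time. The zero-mean constraint determines its profile.
3. The multipliers approach a function of the outcome exactly when the entry price has mean zero. For generic linear programs with finitely many outcomes, this requires $\mathrm{EVPI}=0$.
4. When the drift is unique and nonzero, individual multipliers approach faces from which no dual solution can be selected.

The analysis uses the classic multiplier step, and the description of the limit needs a unique, strictly complementary solution. Degenerate solutions, curved constraints, multistage problems, and the conjugate subgradient update of [16] remain open.
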